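\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\Z}{\mathbf Z}
\newcommand{\y}{\mathbf y}
\newcommand{\dd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\bc}{\beta_{\mathrm c}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Pr}{\mathbb P}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title[Limits of cross-validated team selection]{Sharp Limits of Cross-Validated Team Selection in a Gaussian Instrumental Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
TEAM-IV ranks candidate sets of instruments (``teams'') by a cross-validated loss and is reported to work with as few as two valid instruments. We determine what this loss selects in the linear model without intercept, with independent Gaussian instruments and Gaussian errors. Each instrument is strong, the ratio estimands are bounded, and the number $L$ of instruments grows with $L=o(n)$. The loss favors teams whose estimate lies near the confounded least-squares slope. Let $v$ be the share of valid instruments, $w$ a bound on the share of invalid instruments that agree on one effect, $\rho\ne0$ the error correlation, and $K$ the fixed number of folds. Over subexponential families of teams that contain the valid set, the loss minimizer is consistent if $v-w>\rho^2(K-w)$ and can be inconsistent under the reverse inequality. Searching all teams replaces $K$ by an explicit constant in $(K/2,K)$. When $\rho^2>1/K$, we give an example with only two invalid instruments in which TEAM-IV, run with global MCP minimizers and a deterministic penalty, discards every valid instrument and converges to the confounded slope. Normalizing the loss by a residual variance restores the plurality threshold $v>w$.
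\end{abstract}

\maketitle

\section{Introduction}

\subsection{Invalid Instruments and the Plurality Rule}
In a linear instrumental variable (IV) model, each candidate instrument supplies a ratio estimate of the causal effect. Valid instruments share the correct limit, whereas an instrument that acts directly on the outcome has a different one. The effect is identified when valid instruments form a majority \citep{kang2016}. It is enough that they outnumber every other group with a common ratio \citep{guo2018}. This plurality rule underlies much of the later literature \citep{windmeijer2021,lin2024,burman2026}.

\subsection{Cross-Validation in sisVIVE and TEAM-IV}
\citet{kang2016} tune sisVIVE by projecting the structural residual onto the instruments within each held-out fold. In TEAM-IV, \citet{alberding2026} use a loss of this kind to choose between competing teams. They build the teams from a ridge ordering and from local regressions with the minimax concave penalty (MCP), and then take the union of the teams within one standard error of the smallest loss. Their simulations include successes with two valid instruments out of ten.

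Their two theoretical results concern team construction. For team evaluation they argue, under a nonredundancy assumption, that contaminated teams have larger population prediction risk. They leave open both selection guarantees and the case of a growing number of instruments. We show how far such guarantees can go in a Gaussian version of their model.

\subsection{Existing Results}
The two-stage least-squares (2SLS) objective is known to contain a noise term that pulls its minimizer toward least squares when instruments are many \citep{bekker1994,han2006,newey2009}. The same term drives our results. In our setting, however, the classical bias vanishes: every team's 2SLS estimate converges to its own estimand. The term still decides which team is chosen, because teams with very different estimands can have equal population risk.

In ordinary regression, cross-validation with a fixed number of folds can retain superfluous regressors \citep{shao1993,zhang1993}, and its leading fluctuation is shared by the models being compared \citep{wager2020}. \citet{windmeijer2019} report that cross-validation declares too many instruments invalid. Errors of that kind cost precision, whereas the errors found here change the limit of the estimator. A recent preprint \citep{hetero2026} gives examples in which standard selectors keep only invalid instruments because treatment effects are heterogeneous. In our examples the effect is constant, and almost all instruments may be valid. We know of no earlier consistency threshold for this cross-validated loss.

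\subsection{Contributions}
We work with independent, individually strong Gaussian instruments and Gaussian errors; Section~\ref{sec:model} gives the exact conditions.

First, for subexponential families of teams we find the sharp threshold $v-w=\rho^2(K-w)$. When no appreciable share of invalid instruments agree ($w=0$), a guarantee of consistency therefore requires about $K\rho^2L$ valid instruments. If $K\rho^2>1$, one invalid instrument can be too many.

Second, we find the sharp threshold for exhaustive search. We also show that when $w=0$ and $v\le K\rho^2/2$, the failure persists whichever further teams are added to the list.

Third, we analyze all stages of TEAM-IV in the homogeneous-strength regime used for its theory, with one invalid direct-effect level. With the default tolerance and $L=o(\sqrt n)$, it eventually keeps every instrument. With $L\gg\sqrt n$, it can keep two invalid instruments and nothing else.

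Finally, a variance normalization in the manner of \citet{anderson1949} and \citet{andrews1999} removes the dependence of the threshold on $\rho$.

\section{Model and Selection Criterion}\label{sec:model}

\subsection{Sampling model}
We observe $n$ independent copies of
\[
y_i=d_i\beta^\star+\mathbf z_i^\top\alpha^\star+\epsilon_i,\qquad
d_i=\mathbf z_i^\top\gamma+\nu_i,\qquad \mathbf z_i\sim N(0,I_L).
\]
The pair $(\epsilon_i,\nu_i)$ is centered Gaussian and independent of $\mathbf z_i$. It has positive variances $\sigma_\epsilon^2,\sigma_\nu^2$ and correlation $\rho$, where $0<|\rho|<1$. These three parameters and $\beta^\star$ are fixed, while $L$, $\alpha^\star$ and $\gamma$ may depend on $n$. The valid set $G^\star=\{j:\alpha_j^\star=0\}$ is nonempty, and its complement is $A^\star$.

Put $\Gamma=\alpha^\star+\beta^\star\gamma$ and $r_j=\Gamma_j/\gamma_j$. The population coefficient of the exposure in the regression of the outcome on the exposure and all instruments is the \emph{confounded slope}
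\[
\bc=\beta^\star+\rho\sigma_\epsilon/\sigma_\nu .
\]
It minimizes
\begin{equation}\label{eq:s}
s^2(b):=\operatorname{Var}\{\epsilon_i+(\beta^\star-b)\nu_i\}
=(1-\rho^2)\sigma_\epsilon^2+\sigma_\nu^2(b-\bc)^2 .
\end{equation}

\begin{assumption}[Strong instruments and bounded ratios]\label{a:strong}
We have $L=o(n)$ and $\max_j|r_j|=O(1)$. The quantity $g_n=\min_j|\gamma_j|$ satisfies $ng_n^2/\log(2L)\to\infty$.
\end{assumption}

\begin{assumption}[Shares of agreeing instruments]\label{a:share}
We have $L\to\infty$ and $|G^\star|/L\to v$. For some $w\in[0,1-v]$ and some $\eta_n\to0$ with $ng_n^2\eta_n^2\to\infty$,
\[
\sup_b\#\{j\in A^\star:|r_j-b|\le\eta_n\}\le\{w+o(1)\}L .
\]
\end{assumption}

A \emph{team} is a nonempty set $G\subseteq\{1,\dots,L\}$. Let $\widehat\beta(G)$ be the 2SLS estimate with excluded instruments $\Z_G$ and covariates $\Z_{G^c}$. The team's estimand and misfit are
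\[
b_G=\frac{\gamma_G^\top\Gamma_G}{\norm{\gamma_G}^2},\qquad
M(G)=n\norm{\Gamma_G-b_G\gamma_G}^2 .
\]
The excess population prediction risk of \citet{alberding2026} is $M(G)/n$.

\subsection{The cross-validated loss}
Fix $K\ge2$ and split the sample, independently of the data, into $K$ folds of size $m=n/K$. A subscript $k$ refers to fold $k$, a subscript $-k$ refers to the other folds, and $P_k$ is the projection onto the columns of $\Z_k$.

Regress $\y_{-k}$ on $P_{-k}\dd_{-k}$ and the instruments outside $G$. Call the coefficients $\widehat b_k$ and $\widehat\theta_k$, with $\widehat\theta_k$ extended by zero on $G$. The loss is
\[
\widehat R(G)=\frac1n\sum_{k=1}^K\norm{\y_k-\widehat b_kP_k\dd_k-\Z_k\widehat\theta_k}^2 .
\]
This is the criterion in Section 2.3 of \citet{alberding2026}, except that we omit the intercept column because all variables have mean zero. By orthogonality,
\begin{equation}\label{eq:split}
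n\widehat R(G)=\sum_k\norm{(I-P_k)\y_k}^2+Q(G),
\end{equation}
where
\[
Q(G)=\sum_kQ_k(G),\qquad
Q_k(G)=\norm{P_k(\y_k-\widehat b_k\dd_k-\Z_k\widehat\theta_k)}^2 .
\]

Given a possibly data-dependent list $\mathcal G$ of teams, let $\widehat\beta_{\mathrm{CV}}=\widehat\beta(\widehat G)$, where $\widehat G$ minimizes $\widehat R$ over $\mathcal G$. We call the list \emph{thin} if it lies in a nonrandom family of $e^{o(L)}$ teams. All conditions on lists need only hold with probability tending to one.

\subsection{The stages of TEAM-IV}\label{sec:stages}
The homogenized exposure of TEAM-IV is a multiple of $\Z\one$, so the procedure can be written as follows.
\begin{enumerate}
\item Sort the instruments by their coefficients in a ridge regression of $\y$ on $\Z$, with $\Z\one$ as an extra unpenalized regressor.
\item For each window $J$ of consecutive instruments with odd size at least three, minimize
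\[
\frac1{2n}\norm{\y-\Z_J\theta-tP_{\Z_J}\Z\one}^2+\sum_{j\in J}p_\lambda(\theta_j)
\]
over $(t,\theta)$. Here $p_\lambda(x)=\lambda|x|-x^2/6$ for $|x|\le3\lambda$, and $p_\lambda(x)=3\lambda^2/2$ otherwise. A pair in $J$ scores $+1$ if both coefficients vanish, $-1$ if their signs in $\{-1,0,1\}$ differ, and $0$ otherwise. Each instrument forms a team with all instruments with which its total score is positive.
\item Let $\widehat V$ be the union of the teams whose loss is within $c\,\mathrm{SE}$ of the minimum. Here $\mathrm{SE}$ is $K^{-1/2}$ times the sample standard deviation of the best team's fold-wise mean squared errors. The default is $c=1$.
\item Report $\widehat\beta_{\mathrm{TEAM}}=\widehat\beta(\widehat V)$.
\end{enumerate}

\section{Sharp Thresholds for Team Selection}

Lemma~\ref{lem:exp} in Appendix A approximates $Q(G)$ by a Gaussian quadratic form. For a nonrandom team, that form has mean
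\begin{equation}\label{eq:mean}
M(G)+\frac K{K-1}\,s^2(b_G)\,(KL-|G|+1).
\end{equation}
Population risk accounts only for the first term. Enlarging a team can reduce the second term by a fraction of at most $1/K$. Moving its estimand from $\beta^\star$ to $\bc$ reduces that term by the fraction $\rho^2$. The thresholds below come from comparing these two gains.

\subsection{Thin lists}
A \emph{decoy} is a nonrandom sequence of teams $D$ with
\[
|D|/L\to w,\qquad b_D\to\bc,\qquad M(D)=o(L).
\]
We say that the invalid ratios are \emph{separated} if $\min_{j\in A^\star}|r_j-\beta^\star|$ is bounded away from zero. An estimator $\widehat\beta$ \emph{fails} if $\Pr(|\widehat\beta-\beta^\star|>\varepsilon)\to1$ for some $\varepsilon>0$.

\begin{theorem}[Threshold for thin lists]\label{thm:thin}
Suppose Assumptions~\ref{a:strong} and~\ref{a:share} hold and $\mathcal G$ is thin.
\begin{enumerate}
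\item[(a)] If $v-w>\rho^2(K-w)$ and $G^\star\in\mathcal G$, then $\widehat\beta_{\mathrm{CV}}\to\beta^\star$ in probability.
\item[(b)] If $v-w<\rho^2(K-w)$, the invalid ratios are separated, and $\mathcal G$ contains a decoy, then $\widehat\beta_{\mathrm{CV}}$ fails, whether or not $G^\star\in\mathcal G$.
\end{enumerate}
\end{theorem}

Separated models with a decoy exist for every $(v,w)$. Give the ratio $\bc$ to a nonempty set of $wL+o(L)$ instruments. Spread the remaining invalid ratios evenly over a fixed closed interval that avoids $\beta^\star$ and $\bc$. The threshold is therefore sharp.

Failure does not require invalid instruments to agree with one another. Let every $\gamma_j$ equal $g_n$, with $\log L\ll ng_n^2\ll L$. Let instrument 1 alone be invalid, with $r_1=2\bc-\beta^\star$. The team $\{1,2\}$ has estimand $\bc$ and misfit $2ng_n^2(\bc-\beta^\star)^2=o(L)$, so it is a decoy. Its population risk strictly exceeds that of $G^\star$, and it satisfies the nonredundancy assumption of \citet{alberding2026}. Nevertheless, when $K\rho^2>1$, cross-validation prefers it to the $L-1$ valid instruments with probability tending to one.

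\subsection{Exhaustive and arbitrary lists}
A very large list allows a team to shed the members with unfavorable noise. This changes the constant in the threshold. Let $U\sim\chi_1^2$ and $W\sim\chi^2_{K-1}$ be independent, put $\omega=K^2/(K-1)^2$, and define $K_*$ by
\begin{equation}\label{eq:Kstar}
\E\min\{U+W,\ \omega W\}=\frac{K^2}{K-1}\Big(1-\frac1{K_*}\Big).
\end{equation}
The left side lies strictly between $K-1$ and $K$, so $K/2<K_*<K$. For $K=5$ it equals $4.684$, and $K_*\approx3.99$.

\begin{theorem}[Threshold for exhaustive search]\label{thm:all}
Suppose Assumptions~\ref{a:strong} and~\ref{a:share} hold.
\begin{enumerate}
\item[(a)] If $\mathcal G$ consists of all teams and $v-w>\rho^2(K_*-w)$, then $\widehat\beta_{\mathrm{CV}}$ is consistent.
\item[(b)] If $\mathcal G$ consists of all teams, $v-w<\rho^2(K_*-w)$, the invalid ratios are separated, and there is a decoy whose members share one ratio, then $\widehat\beta_{\mathrm{CV}}$ fails.
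\item[(c)] Let $w=0$ and let $\mathcal G$ be any data-dependent list. If $v>K\rho^2$ and $G^\star\in\mathcal G$, then $\widehat\beta_{\mathrm{CV}}$ is consistent. If $v<K_*\rho^2$, the invalid ratios are separated, and $\mathcal G$ contains a decoy, then $\widehat\beta_{\mathrm{CV}}$ fails.
\end{enumerate}
\end{theorem}

\subsection{A normalized loss}
The extra margin in these theorems comes from the criterion, and a small change removes it. Let $\widehat s^2(b)=\norm{(I-P_\Z)(\y-b\dd)}^2/(n-L)$.

\begin{proposition}[Normalization restores plurality]\label{prop:norm}
Suppose Assumptions~\ref{a:strong} and~\ref{a:share} hold with $v>w$. Let $\mathcal G$ be either a thin list containing $G^\star$ or the list of all teams. If $\widetilde G$ minimizes $Q(G)/\widehat s^2\{\widehat\beta(G)\}$ over $\mathcal G$, then $\widehat\beta(\widetilde G)$ is consistent.
\end{proposition}

\subsection{The complete TEAM-IV procedure}
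We now let TEAM-IV construct its own list.

\begin{assumption}[Symmetric regime and tuning]\label{a:sym}
For fixed $\gamma_0>0$ and $\tau\ne0$, we have $\gamma=\gamma_0\one$ and $\alpha_j^\star=\tau$ on $A^\star$. Both $G^\star$ and $A^\star$ have at least two members. The ridge penalty is positive and may depend on the data. The MCP fits are global minimizers with a deterministic penalty $\lambda_n\to0$ satisfying
\[
aL\log L=o(n\lambda_n^2),\qquad a:=\#\{j:\Gamma_j\ne0\}.
\]
\end{assumption}

For fixed $L$, this is the condition $\lambda_n\to0$, $n\lambda_n^2\to\infty$ in the sign-coherence theorem of \citet{alberding2026}. Assumption~\ref{a:sym} implies Assumption~\ref{a:strong}.

\begin{theorem}[Limit of TEAM-IV]\label{thm:team}
Under Assumption~\ref{a:sym}, each statement about teams below holds with probability tending to one.
\begin{enumerate}
\item[(a)] The candidate list is exactly $\{G^\star,A^\star\}$.
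\item[(b)] If $c>0$ is fixed and $L=o(\sqrt n)$, which includes fixed $L$, then $\widehat V=\{1,\dots,L\}$. Hence
\[
\widehat\beta_{\mathrm{TEAM}}=\beta^\star+\frac{\tau|A^\star|}{\gamma_0L}+o_p(1).
\]
\item[(c)] Suppose $L\to\infty$ and $|G^\star|/L\to v$, and put
\[
\Delta=s^2(\beta^\star+\tau/\gamma_0)(K-1+v)-\sigma_\epsilon^2(K-v).
\]
The best team is $G^\star$ if $\Delta>0$ and $A^\star$ if $\Delta<0$. In either case $\widehat V$ contains that team for every $c\ge0$. It equals that team if $c=0$, or if $c$ is fixed and $L/\sqrt n\to\infty$.
\end{enumerate}
\end{theorem}

By \eqref{eq:s}, the valid team wins for every $\tau$ if
\[
v>\frac{1+(K-1)\rho^2}{2-\rho^2}.
\]
Under the reverse inequality it loses for an open interval of $\tau$. With $K=5$, the right side is about $0.71$ at $\rho=0.3$ and exceeds one at $\rho=0.6$.

For a concrete example, suppose $K\rho^2>1$ and take
\[
\beta^\star=0,\qquad |A^\star|=2,\qquad \tau=\gamma_0\bc,\qquad L=\lfloor n^{2/3}\rfloor,\qquad\lambda_n=n^{-1/8},\qquad c=1 .
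\]
Then $a=2$, Assumption~\ref{a:sym} holds, and $\Delta=\sigma_\epsilon^2(1-K\rho^2)<0$. TEAM-IV separates the valid from the invalid instruments without error. It then discards all $L-2$ valid instruments and converges to $\bc\ne0$.

\section{Discussion}

The same mechanism can favor a small valid team. Setting $v=0$ in Theorem~\ref{thm:team}(c) shows that two valid instruments beat $L-2$ agreeing invalid ones whenever
\[
s^2(\beta^\star+\tau/\gamma_0)>\frac{K}{K-1}\,\sigma_\epsilon^2 .
\]
Both teams have zero misfit here. The valid team wins because its estimand is closer to the confounded slope.

This suggests a reading of the simulations in \citet{alberding2026}. Consider their design with $n=2000$, $L=10$, eight direct effects of $0.8$, strengths uniform on $(0.08,0.14)$, and $\rho=0.6$. Take $K=5$, as in their data analysis. Inserting the moments of the strengths into \eqref{eq:mean} gives a gap between $A^\star$ and $G^\star$ of about $220$ from misfit and about $2{,}200$ from the variance term. This is a plug-in illustration, not a finite-sample theorem. It indicates that most of the evidence against the invalid team in that design is the distance of its estimand from $\bc$.

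An analyst who believes that confounding is mild may accept this preference. It is an additional identifying assumption, however, and agreement between the selected IV estimate and least squares should not then be treated as independent corroboration.

Our results do not cover correlated or weak instruments, equality in the thresholds, or data-driven MCP penalties. They concern unpenalized refits of candidate teams, so they make no claim about the shrunken estimates along the sisVIVE path.

\section{Appendix A: Uniform expansion of the cross-validated loss}

Throughout the appendices, $o_p$ and $O_p$ bounds are uniform over folds, over $b$ in a fixed bounded interval, and over the teams or windows under discussion. Vector remainders are measured in Euclidean norm and matrix remainders in operator norm. We write $\norm x_\Sigma^2=x^\top\Sigma x$.

Let $\hS_k=\Z_k^\top\Z_k/m$, let $\hS_{-k}$ be the average of $\hS_l$ over $l\ne k$, and let $\hS=\Z^\top\Z/n$. Each of these matrices is $I+O_p(\sqrt{L/n})$ \citep[Theorem 4.6.1]{vershynin2018}. Define
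\[
\zeta_k(b)=(\Z_k^\top\Z_k)^{-1/2}\Z_k^\top\{\boldsymbol\epsilon_k+(\beta^\star-b)\boldsymbol\nu_k\},
\qquad
\zeta_{-k}(b)=\frac1{K-1}\sum_{l\ne k}\zeta_l(b).
\]
Conditioning on $\Z$ shows that the $KL$ affine functions $\zeta_{kj}(\cdot)$ are independent and identically distributed, with $\zeta_{kj}(b)\sim N\{0,s^2(b)\}$.

Let $\Pi_G$ be the projection of $\mathbb R^G$ onto $\gamma_G$, and put $\mu_G=\sqrt m(\Gamma_G-b_G\gamma_G)$. Then $\Pi_G\mu_G=0$ and $K\norm{\mu_G}^2=M(G)$. Since $b_G$ is a weighted average of the $r_j$, it is bounded.

\begin{lemma}[Expansion over all teams]\label{lem:exp}
Under Assumption~\ref{a:strong}, uniformly over all teams,
\[
\widehat\beta(G)=b_G+o_p(1),\qquad
Q_k(G)=T_k(G)+o_p(1)\{M(G)+L\},
\]
where, with every $\zeta$ evaluated at $b_G$,
\[
T_k(G)=\norm{\mu_G+\zeta_{k,G}-\Pi_G\zeta_{-k,G}}^2+\norm{(\zeta_k-\zeta_{-k})_{G^c}}^2 .
\]
\end{lemma}

\begin{proof}
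Let $\widehat\Gamma_{\pm k}$ and $\widehat\gamma_{\pm k}$ be the least-squares coefficients of the outcome and the exposure on all instruments, computed on the test ($+$) or training ($-$) sample. Put $x_{\pm k}(b)=\sqrt m(\widehat\Gamma_{\pm k}-b\widehat\gamma_{\pm k})$. The noise parts of $x_k$ and $x_{-k}$ are
\[
\hS_k^{-1/2}\zeta_k\qquad\text{and}\qquad \hS_{-k}^{-1}\frac1{K-1}\sum_{l\ne k}\hS_l^{1/2}\zeta_l .
\]
Hence
\begin{equation}\label{eq:x}
x_{\pm k}(b)=\sqrt m(\Gamma-b\gamma)+\zeta_{\pm k}(b)+o_p(\sqrt L).
\end{equation}

The training regression minimizes $\norm{x_{-k}(b)-\sqrt m\,\theta}^2_{\hS_{-k}}$ over $b$ and over $\theta$ supported on $G^c$. Therefore
\begin{equation}\label{eq:fit}
\widehat b_k=\frac{\widehat\gamma_{-k,G}^\top S\,\widehat\Gamma_{-k,G}}{\widehat\gamma_{-k,G}^\top S\,\widehat\gamma_{-k,G}},
\qquad
\sqrt m\,\widehat\theta_{k,G^c}=x_{-k}(\widehat b_k)_{G^c}+N\,x_{-k}(\widehat b_k)_G .
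\end{equation}
Here $S$ is the Schur complement of the $G^c$ block of $\hS_{-k}$, and $N=(\hS_{-k})_{G^cG^c}^{-1}(\hS_{-k})_{G^cG}$. Uniformly in $G$, we have $S=I+o_p(1)$ and $N=o_p(1)$.

Given $\Z$, each coefficient error is Gaussian, with variance $O(1/n)$ on an event whose probability tends to one. The largest error is thus $O_p(\sqrt{\log(2L)/n})=o_p(g_n)$, and so
\[
\norm{\widehat\gamma_{-k,G}-\gamma_G}+\norm{\widehat\Gamma_{-k,G}-\Gamma_G}=o_p(1)\norm{\gamma_G}.
\]
Since $\norm{\Gamma_G}=O(\norm{\gamma_G})$, we obtain $\widehat b_k=b_G+o_p(1)$. The same argument on the full sample proves the claim for $\widehat\beta(G)$. It also follows that $\zeta_{\pm k}(\widehat b_k)=\zeta_{\pm k}(b_G)+o_p(\sqrt L)$.

Write $e_G=\norm{\mu_G}+\sqrt L$. By \eqref{eq:fit} and \eqref{eq:x},
\[
\sqrt m(\widehat b_k-b_G)\gamma_G
=\frac{\gamma_G\widehat\gamma_{-k,G}^\top S}{\widehat\gamma_{-k,G}^\top S\,\widehat\gamma_{-k,G}}\,x_{-k}(b_G)_G
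=\Pi_G\zeta_{-k,G}+o_p(e_G),
\]
because the displayed matrix is $\Pi_G+o_p(1)$. Consequently
\[
x_{\pm k}(\widehat b_k)_G=\mu_G+\zeta_{\pm k,G}-\Pi_G\zeta_{-k,G}+o_p(e_G).
\]
In particular, $Nx_{-k}(\widehat b_k)_G=o_p(e_G)$. On $G^c$, the term $\sqrt m(\Gamma-\widehat b_k\gamma)$ cancels between the two samples, which leaves
\[
\{x_k(\widehat b_k)-\sqrt m\,\widehat\theta_k\}_{G^c}=(\zeta_k-\zeta_{-k})_{G^c}+o_p(e_G).
\]
The expansion now follows from $Q_k(G)=\norm{x_k(\widehat b_k)-\sqrt m\,\widehat\theta_k}^2_{\hS_k}$.
\end{proof}

For nonrandom $G$, independence of $\zeta_k$ and $\zeta_{-k}$ gives
\begin{equation}\label{eq:ET}
\E T_k(G)=\frac{M(G)}K+s^2(b_G)\Big(L+\frac{L-|G|+1}{K-1}\Big).
\end{equation}
Summing over $k$ yields \eqref{eq:mean}.

\section{Appendix B: Proofs of the selection thresholds}

Assumptions~\ref{a:strong} and~\ref{a:share} are in force in this appendix. Put
\[
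\Lambda=\frac{K^2L}{K-1},\qquad \pi(b)=\frac1L\#\{j:|r_j-b|\le\eta_n\}.
\]

\subsection{Losses within a thin family}

\begin{lemma}\label{lem:thin}
Uniformly over any nonrandom family of $e^{o(L)}$ teams,
\begin{align}
KQ_k(G)&=M(G)+\Lambda s^2(b_G)\Big(1-\frac{|G|}{KL}\Big)+o_p(1)\{M(G)+L\},\label{eq:thin}\\
Q(G)/\Lambda&\ge s^2(b_G)\{1-\pi(b_G)/K\}-o_p(1).\label{eq:thinlow}
\end{align}
\end{lemma}

\begin{proof}
Extend $\mu_G$ by zero. Then $T_k(G)=\norm{\mu_G+u}^2$, where $u\in\mathbb R^L$ is centered Gaussian with covariance bounded in operator norm. The Gaussian tail bound for $\mu_G^\top u$ and Bernstein's inequality for $\norm u^2$ give
\[
|T_k(G)-\E T_k(G)|\le C\big(\norm{\mu_G}\sqrt t+\sqrt{Lt}+t\big)
\]
with probability at least $1-4e^{-t}$. Choose $t=o(L)$ so that $e^{-t}$ times the size of the family tends to zero. A union bound, \eqref{eq:ET} and Lemma~\ref{lem:exp} prove \eqref{eq:thin}.

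Each $j\in G$ with $|r_j-b_G|>\eta_n$ contributes at least $ng_n^2\eta_n^2$ to $M(G)$. Hence $|G|\le L\pi(b_G)+o(1)M(G)$. After this is substituted into \eqref{eq:thin}, the coefficient of $M(G)$ is $1-o_p(1)$. Dropping that term gives \eqref{eq:thinlow}.
\end{proof}

\subsection{Losses over all teams}
We use a standard maximal inequality \citep[Section 7]{pollard1990}. Let $X_1,\dots,X_L$ be independent, not necessarily identically distributed, and let $\mathcal F$ be a countable VC-subgraph class with envelope $F$. Then
\begin{equation}\label{eq:max}
\E\sup_{f\in\mathcal F}\Big|\sum_j\{f(X_j)-\E f(X_j)\}\Big|\le C\Big\{\sum_j\E F(X_j)^2\Big\}^{1/2},
\end{equation}
where $C$ depends only on the VC index. Minima of two members of a finite-dimensional function space form a VC-subgraph class \citep[Lemmas 2.6.15 and 2.6.18]{vdv1996}.

\begin{lemma}\label{lem:all}
(i) There are numbers $b_G'=b_G+o_p(1)$ such that, uniformly over all teams,
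\[
Q(G)/\Lambda\ge s^2(b_G')\{1-\pi(b_G')/K_*\}-o_p(1).
\]
(ii) Let $B$ be a nonrandom team whose members share a ratio $b$, and suppose $|B|/L\to p$. Then some data-dependent team $G\subseteq B$ satisfies
\[
Q(G)/\Lambda=s^2(b)(1-p/K_*)+o_p(1).
\]
\end{lemma}

\begin{proof}
Put $T=\sum_kT_k$, $\bar\zeta=K^{-1}\sum_k\zeta_k$ and $W_j=\sum_k(\zeta_{kj}-\bar\zeta_j)^2$. At a fixed $b$, the pair $(K\bar\zeta_j^2,W_j)$ has the law of $s^2(b)(U,W)$.

(i) Since $M(G)\le2T(G)+O_p(L)$, Lemma~\ref{lem:exp} gives
\[
Q(G)\ge\{1-o_p(1)\}T(G)-o_p(L).
\]
The identity $\zeta_{-k}-\bar\zeta=-(\zeta_k-\bar\zeta)/(K-1)$ shows that each $j\notin G$ contributes $\omega W_j$ to $T(G)$. On $G$, it gives
\[
\mu_G+\zeta_{k,G}-\Pi_G\zeta_{-k,G}
=\{\mu_G+(I-\Pi_G)\bar\zeta_G\}+\Big(I+\frac{\Pi_G}{K-1}\Big)(\zeta_k-\bar\zeta)_G .
\]
The cross terms vanish when the squared norms are summed over $k$, and $I+\Pi_G/(K-1)$ does not decrease norms. Thus
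\begin{equation}\label{eq:Tlow}
T(G)\ge K\norm{\mu_G-\Pi_G\bar\zeta_G+\bar\zeta_G}^2+\sum_{j\in G}W_j+\omega\sum_{j\notin G}W_j .
\end{equation}

Define $b_G'$ by $\mu_G-\Pi_G\bar\zeta_G=\sqrt m(\Gamma_G-b_G'\gamma_G)$. Then
\[
|b_G'-b_G|\le\frac{\max_j|\bar\zeta_j|}{\sqrt m\,g_n}=o_p(1).
\]
With $\sqrt m(\Gamma_G-b_G'\gamma_G)$ held fixed, evaluate the remaining noise terms in \eqref{eq:Tlow} at $b_G'$ instead of $b_G$. This changes the square root of the right side by $o_p(\sqrt L)$. Hence
\[
Q(G)\ge\{1-o_p(1)\}\sum_{j=1}^Lh_j(b_G')-o_p(L),
\]
where
\[
h_j(b)=\min\big[K\{\sqrt m(\Gamma_j-b\gamma_j)+\bar\zeta_j(b)\}^2+W_j(b),\ \omega W_j(b)\big].
\]

Let $X_j\in\mathbb R^{2K+2}$ collect $\sqrt m\,\Gamma_j$, $\sqrt m\,\gamma_j$, and the coefficients of the affine functions $\zeta_{kj}$. For each $b$, $h_j(b)$ is the minimum of two quadratic polynomials in $X_j$. It is continuous in $b$ and is bounded by $\omega\sup_bW_j(b)$, which has bounded second moment. By \eqref{eq:max},
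\[
\sup_b\Big|\sum_j\{h_j(b)-\E h_j(b)\}\Big|=O_p(\sqrt L).
\]

It remains to bound the means. The variable $\bar\zeta_j(b)$ is independent of $W_j(b)$, and a noncentral $\chi_1^2$ variable stochastically dominates a central one. By \eqref{eq:Kstar}, every $j$ therefore satisfies
\[
\E h_j(b)\ge(\Lambda/L)s^2(b)(1-1/K_*).
\]
If $|r_j-b|>\eta_n$, the noncentrality diverges uniformly. For these $j$, dominated convergence gives
\[
\E h_j(b)=\omega(K-1)s^2(b)+o(1)=(\Lambda/L)s^2(b)+o(1).
\]
Summing over $j$ proves (i).

(ii) If $p=0$, take $G=B$ and use \eqref{eq:thin}. Otherwise evaluate the noise at $b$ and set
\[
G=\{j\in B:K\bar\zeta_j^2+W_j\le\omega W_j\}.
\]
This set is nonempty with probability tending to one, and it has $b_G=b$ and $\mu_G=0$.

Changing the sign of $(\zeta_{1j},\dots,\zeta_{Kj})$ for any $j$ preserves both $G$ and the joint law of the noise. Averaging over these signs gives
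\[
\E\norm{\Pi_G\zeta_{-k,G}}^2\le\E\max_j\zeta_{-k,j}^2=O(\log L).
\]
The projection term in $T_k(G)$ can thus be dropped at a cost of $o_p(L)$. This leaves
\[
T(G)=\sum_{j\in B}\min\{K\bar\zeta_j^2+W_j,\ \omega W_j\}+\omega\sum_{j\notin B}W_j+o_p(L).
\]
The law of large numbers and Lemma~\ref{lem:exp} complete the proof.
\end{proof}

\subsection{Comparison of teams}

\begin{proof}[Proof of Theorems~\ref{thm:thin} and~\ref{thm:all}]
Let $\kappa=K$ for a thin list and $\kappa=K_*$ for the list of all teams. The inequality $v-w>\rho^2(\kappa-w)$ is equivalent to
\begin{equation}\label{eq:comp}
1-v/\kappa<(1-\rho^2)(1-w/\kappa).
\end{equation}

\emph{Consistency.} By \eqref{eq:thin} or Lemma~\ref{lem:all}(ii), the list contains a subset $G$ of $G^\star$ with
\begin{equation}\label{eq:good}
Q(G)/\Lambda=\sigma_\epsilon^2(1-v/\kappa)+o_p(1).
\end{equation}
Fix $\varepsilon>0$. Assumption~\ref{a:share} gives $\pi(b)\le w+o(1)$ whenever $|b-\beta^\star|\ge\varepsilon/2$. Combine \eqref{eq:s} with \eqref{eq:thinlow} or Lemma~\ref{lem:all}(i). Every listed team with $|b_G-\beta^\star|>\varepsilon$ then satisfies
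\[
Q(G)/\Lambda\ge(1-\rho^2)\sigma_\epsilon^2(1-w/\kappa)-o_p(1).
\]
Under \eqref{eq:comp}, no such team is selected, with probability tending to one. Consistency follows from $\widehat\beta(G)=b_G+o_p(1)$.

\emph{Failure.} Suppose \eqref{eq:comp} is strictly reversed. Apply \eqref{eq:thin} or Lemma~\ref{lem:all}(ii) to the decoy. The list then contains a team with
\[
Q(G)/\Lambda=(1-\rho^2)\sigma_\epsilon^2(1-w/\kappa)+o_p(1).
\]
For small $\varepsilon$, separation gives $\pi(b)\le v+o(1)$ whenever $|b-\beta^\star|\le3\varepsilon$. Every listed team with $|b_G-\beta^\star|\le2\varepsilon$ therefore satisfies
\[
Q(G)/\Lambda\ge(1-v/\kappa)\min_{|b-\beta^\star|\le3\varepsilon}s^2(b)-o_p(1).
\]
Since $s^2(\beta^\star)=\sigma_\epsilon^2$, this exceeds the preceding loss when $\varepsilon$ is small enough. Hence $|b_{\widehat G}-\beta^\star|>2\varepsilon$ with probability tending to one, and $\widehat\beta_{\mathrm{CV}}$ fails.

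\emph{Arbitrary lists with $w=0$.} Use \eqref{eq:thin} for the single team $G^\star$ or $D$, and Lemma~\ref{lem:all}(i) for all of its competitors. The two comparisons become
\[
1-v/K<1-\rho^2\qquad\text{and}\qquad 1-\rho^2<1-v/K_* .
\]
These are the hypotheses of Theorem~\ref{thm:all}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
The coefficients of the quadratic $\widehat s^2$ converge to those of $s^2$. Hence $\widehat s^2\{\widehat\beta(G)\}=s^2(b_G)+o_p(1)$ uniformly over teams. After division by $\Lambda$, the team in \eqref{eq:good} has normalized loss $1-v/\kappa+o_p(1)$. Every listed team with $|b_G-\beta^\star|>\varepsilon$ has normalized loss at least $1-w/\kappa-o_p(1)$. Since $v>w$, no such team is selected, with probability tending to one.
\end{proof}

\section{Appendix C: Analysis of the complete procedure}

Assumption~\ref{a:sym} is in force, and we write $\lambda=\lambda_n$. The vector $\Gamma$ is constant on each of the two classes $G^\star$ and $A^\star$. The two levels differ by $\tau$, and $\norm\Gamma=O(\sqrt a)$. The full-sample least-squares coefficient satisfies $\widehat\Gamma=\Gamma+O_p(\sqrt{L/n})$. All estimated first-stage coefficients are positive with probability tending to one, so the optional sign orientation in TEAM-IV has no effect.

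\subsection{Ridge ordering}

\begin{lemma}\label{lem:ridge}
With probability tending to one, both classes are contiguous in the ridge ordering, simultaneously for all ridge penalties $\lambda_r>0$.
\end{lemma}

\begin{proof}
Define the symmetric matrix $S$ by $x^\top Sx=\min_t\norm{x-t\one}^2_{\hS}$. The ridge coefficient vector is $(S+2\lambda_rI)^{-1}S\widehat\Gamma$. We have $S\one=0$, and every eigenvalue $\xi$ of $S$ on $\one^\perp$ is $1+O_p(\sqrt{L/n})$. The number $(1+2\lambda_r)\xi/(\xi+2\lambda_r)$ lies between $\xi$ and $1$. After multiplication by $1+2\lambda_r$, the coefficient vector therefore equals
\[
(I-\one\one^\top/L)\Gamma+O_p(\sqrt{aL/n}).
\]
The remainder tends to zero, while the gap between the classes is $|\tau|$.
\end{proof}

\subsection{Window-specific fits}
The last step of the next proof is the usual oracle argument for the MCP \citep{zhang2010}.

\begin{lemma}\label{lem:mcp}
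With probability tending to one, the following holds for every set $J$ of odd size. At every global minimizer of the MCP objective, the coefficients of the class in the majority within $J$ are zero. The remaining coefficients are nonzero and share one sign.
\end{lemma}

\begin{proof}
Put $\ell=|J|$, $\widetilde\Gamma=\hS_{JJ}^{-1}(\hS\widehat\Gamma)_J$ and $\widetilde\gamma=\hS_{JJ}^{-1}(\hS\one)_J$. Up to a constant, the objective is
\[
F(t,\theta)=\tfrac12\norm{\widetilde\Gamma-t\widetilde\gamma-\theta}^2_{\hS_{JJ}}+\sum_{j\in J}p_\lambda(\theta_j).
\]
Each $(\hS\one)_j$ is an average of $n$ independent variables with mean one and subexponential norm $O(\sqrt L)$. Bernstein's inequality gives $\norm{\hS\one-\one}_\infty=O_p(\sqrt{L\log L/n})$. Thus, uniformly in $J$,
\begin{equation}\label{eq:win}
\norm{\widetilde\Gamma-\Gamma_J}=O_p(\sqrt{aL/n})=o_p(\lambda),\qquad
\norm{\widetilde\gamma-\one}=\sqrt{\ell/a}\;o_p(\lambda).
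\end{equation}
We work on an event of probability tending to one on which these bounds hold with deterministic $o(\lambda)$ terms and $\tfrac12I\preceq\hS\preceq2I$.

Let $B\subseteq J$ be the majority class, $t_0$ its level, and $q=\ell-|B|$. Then $q\le a$, and $t_0\ne0$ implies $\ell<2a$. By \eqref{eq:win},
\begin{equation}\label{eq:shift}
\widetilde\Gamma-t_0\widetilde\gamma=\Gamma_J-t_0\one+o(\lambda).
\end{equation}
Hence $F(t_0,\Gamma_J-t_0\one)\le\tfrac32q\lambda^2+o(\lambda^2)$.

Define $\varphi(x)=\min_u\{(x-u)^2/4+p_\lambda(u)\}$. The minimand is convex in $u$, and for $|x|\ge3\lambda$ it is stationary at $u=x$. Thus $\varphi(x)=3\lambda^2/2$ for $|x|\ge3\lambda$. Since $p_\lambda(u)\ge\min(u^2/6,3\lambda^2/2)$, we also have $\varphi(x)\ge x^2/10$ for $|x|\le3\lambda$.

Let $(t,\theta)$ be a global minimizer, and put $x=\widetilde\Gamma-t\widetilde\gamma$ and $\delta=t-t_0$. Then
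\begin{equation}\label{eq:budget}
\sum_{j\in J}\varphi(x_j)\le\tfrac32q\lambda^2+o(\lambda^2).
\end{equation}
Call $j$ \emph{large} if $|x_j|\ge3\lambda$. By \eqref{eq:budget}, at most $q$ indices are large.

We claim that $\max_j|\delta\widetilde\gamma_j|=O(\lambda)$.
\begin{itemize}
\item Suppose $\ell\le4a$. Then every $\widetilde\gamma_j$ is $1+o(1)$. Some $j\in B$ is not large because $|B|>q$. The claim follows from \eqref{eq:shift}.
\item Suppose $\ell>4a$. By \eqref{eq:win}, only $o(\ell)$ indices have $\widetilde\gamma_j<1/2$. So at least $\ell-2q-o(\ell)\ge\ell/4$ indices in $B$ are not large and have $\widetilde\gamma_j\ge1/2$. Applying \eqref{eq:budget} and \eqref{eq:shift} to these indices gives $|\delta|\sqrt\ell=O(\sqrt a\,\lambda)$. The second bound in \eqref{eq:win} now proves the claim.
\end{itemize}

By the claim, every $j\in J\setminus B$ has $x_j=\Gamma_j-t_0+o(1)$. These $q$ indices are therefore large and share one sign. They account for the main term in \eqref{eq:budget}, so $\norm{x_B}=o(\lambda)$.

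Let $\theta^\circ$ minimize $\norm{x-u}_{\hS_{JJ}}$ among vectors $u$ that vanish on $B$. Then $\norm{x-\theta^\circ}=o(\lambda)$. Off $B$, the gradient of the quadratic part and the derivative of the penalty both vanish at $\theta^\circ$. On $B$, that gradient is $o(\lambda)$ and so lies in $[-\lambda,\lambda]$. Hence $\theta^\circ$ is stationary for $F(t,\cdot)$. This function is strictly convex, because $\hS_{JJ}\succeq\tfrac12I$ and $p_\lambda(u)+u^2/6$ is convex. It follows that $\theta=\theta^\circ$.
\end{proof}

\subsection{Team construction and the union rule}

\begin{proof}[Proof of Theorem~\ref{thm:team}]
(a) By Lemma~\ref{lem:mcp}, a pair from different classes scores $-1$ in every window that contains it. A pair from the same class never scores below zero.

For a pair from the same class, consider the interval between its members in the ordering. By Lemma~\ref{lem:ridge}, this interval lies within their class. If its length is even, add one adjacent instrument. The result is an odd window of size at least three in which their class is the majority, so the pair scores $+1$ there. Each instrument's team is therefore its own class.

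(b) Both teams have zero misfit, so Lemma~\ref{lem:exp} gives $Q_k=O_p(L)$ for each. Their losses differ by $O_p(L/n)=o_p(n^{-1/2})$.

As in \eqref{eq:split}, the mean squared error on fold $k$ is $\Xi_k+Q_k/m$, where $\Xi_k=\norm{(I-P_k)\y_k}^2/m$. The $\Xi_k$ are independent, each with the law of $s^2(0)\chi^2_{m-L}/m$. By the central limit theorem, $\sqrt n$ times their sample standard deviation converges in law to an almost surely positive variable. The same holds for $\sqrt n\,\mathrm{SE}$, because $Q_k/m=o_p(n^{-1/2})$.

Both teams are thus retained with probability tending to one. Lemma~\ref{lem:exp}, applied to $G=\{1,\dots,L\}$, gives the formula for $\widehat\beta_{\mathrm{TEAM}}$.

(c) Assumption~\ref{a:share} holds with $w=1-v$. By \eqref{eq:thin},
\[
\{Q(A^\star)-Q(G^\star)\}/\Lambda\longrightarrow\Delta/K
\]
in probability. This identifies the best team, which belongs to the union for every $c\ge0$.

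By \eqref{eq:thin} again, the best team's values $Q_k$ differ across folds by $o_p(L)$. Hence $\mathrm{SE}=O_p(n^{-1/2})+o_p(L/n)$. If $c=0$, or if $c$ is fixed and $L/\sqrt n\to\infty$, then $c\,\mathrm{SE}=o_p(L/n)$. The gap between the two losses has exact order $L/n$, so the other team is excluded.
\end{proof}

\end{document}
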